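# A short proof of the optimality conditions for the three-dimensional Cahn-Hilliard-Brinkman system with a regular potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first-order necessary optimality conditions of Xiao and Pu for the distributed control of the Cahn-Hilliard-Brinkman system in a smooth bounded three-dimensional domain. The initial datum is only required to lie in $H^1$. The potential $F$ is bounded below, and $f=F'\in C^2$ satisfies $|f''(r)|\le c(1+|r|)$. After the velocity is eliminated, one linear lemma and the energy identity yield the well-posedness of the state, linearized and adjoint systems and the continuous Fréchet differentiability of the control-to-state operator. No Galerkin scheme or higher regularity of the state is needed.

**Keywords:** Cahn-Hilliard-Brinkman system, optimal control, adjoint state, implicit function theorem.

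## §1 Introduction

Fix $T>0$ and a smooth bounded domain $\Omega\subset\mathbb R^3$, and put $\Omega_T=\Omega\times(0,T)$. With the physical constants set to one, the controlled Cahn-Hilliard-Brinkman system reads

$$
\begin{cases}
\varphi_t+\nabla\cdot(\varphi\mathbf u)=\Delta\mu,\qquad \mu=-\Delta\varphi+f(\varphi)&\text{in }\Omega_T,\\
-\Delta\mathbf u+\mathbf u=-\nabla p-\varphi\nabla\mu+\mathbf v,\qquad\nabla\cdot\mathbf u=0&\text{in }\Omega_T,\\
\mathbf u=0,\qquad\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi_0&\text{in }\Omega.
\end{cases}\tag{1}
$$

The unknowns are the phase variable $\varphi$, the chemical potential $\mu$, the velocity $\mathbf u$ and the pressure $p$. The control is the force $\mathbf v\in\mathcal U:=L^2(\Omega_T)^3$.

Bosia, Conti and Grasselli [1] proved well-posedness for $\mathbf v=0$. You and Li [2] studied the control problem, and Xiao and Pu [3] extended their work to a larger class of potentials. The argument in [3] uses Galerkin schemes for the state, linearized and adjoint systems, separate estimates for differences and Taylor remainders, and an $H^2$ regularity theorem. Recent papers on related models [4, 5] also analyse these systems one at a time.

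The problem is the following.

(**CP**) Among all $\mathbf v\in U_{ad}$, with $(\varphi,\mathbf u,\mu)$ determined by (1), minimize

$$
J=\frac{\lambda_0}2\|\varphi-\varphi_{\Omega_T}\|^2_{L^2(\Omega_T)}+\frac{\lambda_1}2\|\varphi(T)-\varphi_\Omega\|^2_{L^2(\Omega)}+\frac{\lambda_2}2\|\mathbf u-\mathbf u_{\Omega_T}\|_{\mathcal U}^2+\frac{\lambda_3}2\|\mathbf v\|_{\mathcal U}^2.\tag{2}
$$

Our standing assumptions are these.

(H1) $\lambda_0,\dots,\lambda_3\ge0$, $\varphi_{\Omega_T}\in L^2(\Omega_T)$, $\varphi_\Omega\in L^2(\Omega)$, $\mathbf u_{\Omega_T}\in\mathcal U$ and $\varphi_0\in H^1(\Omega)$.

(H2) $U_{ad}\subset\mathcal U$ is nonempty, bounded, closed and convex.

(H3) $f=F'\in C^2(\mathbb R)$, and

$$
|f''(r)|\le c(1+|r|),\qquad F(r)\ge-c.\tag{3}
$$

Thus $f'$, $f$ and $F$ grow at most like $|r|^2$, $|r|^3$ and $|r|^4$. Assumption (H2) covers the constraints $\mathbf v_{\min}\le\mathbf v\le\mathbf v_{\max}$ of [3], whether or not the controls are also required to be solenoidal.

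The main theorem of Xiao and Pu [3, Theorem 3.7] states that the adjoint system is uniquely solvable and that optimal controls satisfy a variational inequality. It assumes in addition that $\varphi_0\in H^2(\Omega)$ and $f\in C^3$. We prove it under (H1)-(H3), together with the well-posedness, existence and differentiability results that precede it. Theorems 3.4 and 3.6 of [3], on Lipschitz continuity of the derivative and $H^2$ regularity, are not needed and are not reproved.

The proof rests on one observation. When the capillary force is written as the divergence of the Korteweg stress, (1) becomes a scalar equation with linearization $\partial_t+\Delta^2+K(t)$, where $K(t)$ maps $H^1$ to $(H^1)^*$ with a norm that is square integrable in time. A single Gronwall argument then inverts both this operator and its transpose.

The tools themselves are known. The Korteweg form of the force is classical, and the continuation argument in Theorem 2.1 is that of the Hadamard-Caccioppoli global inversion theorems. The a priori bound follows [1, Lemma 3.1], and our estimate of the potential term parallels [1, (4.5)]. The implicit function theorem is standard in optimal control [6]. It was applied to viscous Cahn-Hilliard systems in [7], in an $L^\infty$ setting which, as noted in [8], does not carry over to the nonviscous case. Peralta [9] treated differentiability and adjoint states with finite-energy data for a two-dimensional flow model.

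Section 2 treats the state system, and Section 3 treats (**CP**).

## §2 Weak solutions and their dependence on the data

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for duality pairings. We abbreviate $L^p(0,T;X)$ to $L^p(X)$ and $C([0,T];X)$ to $C^0(X)$. Constants $c$ depend only on $\Omega$ and $F$.

Let $A=I-\Delta$ with Neumann boundary conditions. Put $X_s=D(A^{s/2})$, with norm $\|A^{s/2}\cdot\|$, and $X_{-s}=X_s^*$. Then $X_0=L^2$, $X_1=H^1$ and, with equivalent norms,

$$
X_k=\{y\in H^k:\partial_{\mathbf n}y=0\},\qquad k=2,3.
$$

On this scale $\Delta$ means $I-A$. For a field $\mathbf z\in L^2(\Omega)^3$, we define $\nabla\cdot\mathbf z\in X_{-1}$ by $\psi\mapsto-(\mathbf z,\nabla\psi)$. Let $\mathbf V$ be the $H^1$ closure of the smooth, compactly supported solenoidal fields. For $s=0,1$, set

$$
Z_s=L^2(X_{s+2})\cap H^1(0,T;X_{s-2}),\qquad Y_s=L^2(X_{s-2})\times X_s.
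$$

We use four textbook facts.

**(a)** The embeddings $H^1\subset L^6$ and $H^2\subset W^{1,6}\subset C(\overline\Omega)$ hold, and

$$
\|ab\|\le c\|a\|_{H^1}\|b\|_{H^1},\qquad\|ab\|_{H^1}\le c\|a\|_{W^{1,6}}\|b\|_{H^1},\qquad\|y\|_{X_2}^2\le\|y\|_{X_1}\|y\|_{X_3}.\tag{4}
$$

**(b)** ([10, Chapters 1 and 3]) The space $Z_s$ embeds in $C^0(X_s)$ and contains $C^1([0,T];X_{s+2})$ as a dense subset. For $y,z\in Z_s$,

$$
\frac d{dt}(y,z)_{X_s}=\langle y_t,A^sz\rangle+\langle z_t,A^sy\rangle.\tag{5}
$$

The map $y\mapsto(y_t+\Delta^2y,y(0))$ is an isomorphism of $Z_s$ onto $Y_s$.

**(c)** ([11, Chapter I, §2]) Define $B:\mathbf V^*\to\mathbf V$ by

$$
(\nabla B\mathbf g,\nabla\mathbf w)+(B\mathbf g,\mathbf w)=\langle\mathbf g,\mathbf w\rangle\qquad(\mathbf w\in\mathbf V).
$$

Then $B$ is an isometry, $\langle\mathbf g,B\mathbf h\rangle=\langle\mathbf h,B\mathbf g\rangle$, and $\|B\mathbf g\|_{H^2}\le c\|\mathbf g\|$ for $\mathbf g\in L^2(\Omega)^3$. Gradients vanish as elements of $\mathbf V^*$.

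**(d)** (Method of continuity [12, Theorem 5.2]) Let $L_0,L_1$ be bounded linear operators between two Banach spaces, with $\|y\|\le C\|(1-\tau)L_0y+\tau L_1y\|$ for all $y$ and all $\tau\in[0,1]$. If $L_0$ is onto, so is $L_1$.

**Definition 2.1.** A weak solution of (1) consists of $\varphi\in L^\infty(X_1)\cap L^2(X_3)$, $\mathbf u\in L^2(\mathbf V)$ and $\mu\in L^2(X_1)$ with

$$
\varphi_t+\nabla\cdot(\varphi\mathbf u)=\Delta\mu,\quad\mu=-\Delta\varphi+f(\varphi),\quad\mathbf u=B(\mu\nabla\varphi+\mathbf v),\quad\varphi(0)=\varphi_0.\tag{6}
$$

This is the notion used in [3]. By (4), the first equation forces $\varphi_t\in L^2(X_{-1})$. Every weak solution therefore belongs to

$$
\Lambda:=Z_1\times L^2(\mathbf V)\times L^2(X_1).
$$

We now eliminate the velocity. For $\varphi\in X_3$ and $\psi\in X_1$, define $Q(\varphi,\psi)\in\mathbf V^*$ by

$$
\langle Q(\varphi,\psi),\mathbf w\rangle=\int_\Omega(\nabla\varphi\otimes\nabla\psi+\nabla\psi\otimes\nabla\varphi):\nabla\mathbf w\,dx.
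$$

If $\psi\in X_2$, the tensor in parentheses has divergence $\Delta\varphi\nabla\psi+\Delta\psi\nabla\varphi+\nabla(\nabla\varphi\cdot\nabla\psi)$. With $\mu=-\Delta\varphi+f(\varphi)$, it follows that

$$
\mu\nabla\varphi=\tfrac12Q(\varphi,\varphi),\qquad\mu\nabla\psi+(-\Delta\psi+f'(\varphi)\psi)\nabla\varphi=Q(\varphi,\psi)\qquad\text{in }\mathbf V^*,\tag{7}
$$

because the terms containing $f$ are the gradients of $F(\varphi)$ and $f(\varphi)\psi$. Moreover,

$$
\|BQ(\varphi,\psi)\|_{\mathbf V}\le c\|\varphi\|_{X_3}\|\psi\|_{X_1},\qquad\|BQ(\varphi,\psi)\|\le c\|\varphi\|_{X_1}\|\psi\|_{X_2}.\tag{8}
$$

The first bound comes from $\|\nabla\varphi\|_{L^\infty}\le c\|\varphi\|_{X_3}$. The second comes from (c) and

$$
(\mathbf g,BQ(\varphi,\psi))=\langle Q(\varphi,\psi),B\mathbf g\rangle\le2\|\nabla\varphi\|\,\|\nabla\psi\|_{L^4}\|\nabla B\mathbf g\|_{L^4}.
$$

For arbitrary $(\varphi,\mathbf v)\in Z_1\times\mathcal U$, put

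$$
\mu=-\Delta\varphi+f(\varphi),\qquad\mathbf u=\tfrac12BQ(\varphi,\varphi)+B\mathbf v.\tag{9}
$$

By (7), system (6) reduces to the single equation

$$
G(\varphi,\mathbf v):=\big(\varphi_t-\Delta\mu+\nabla\cdot(\varphi\mathbf u),\ \varphi(0)\big)=(0,\varphi_0).\tag{10}
$$

All the linear problems below are solved by the next lemma.

**Lemma 2.1.** *Let $s\in\{0,1\}$, $M\ge0$ and $0\le m\in L^2(0,T)$. Let $K(t):X_{s+2}\to X_{s-2}$ be linear, with $K(\cdot)y$ measurable for each $y$, and suppose that*

$$
\|K(t)y\|_{X_{s-2}}\le M\|y\|_{X_{s+2}}+m(t)\|y\|_{X_s},\qquad|\langle K(t)y,A^sy\rangle|\le m(t)\|y\|_{X_s}\|y\|_{X_{s+2}}.\tag{11}
$$

*Then $y\mapsto(y_t+\Delta^2y+Ky,y(0))$ is an isomorphism of $Z_s$ onto $Y_s$. Its inverse is bounded in terms of $T$, $M$ and an upper bound for $\|m\|_{L^2(0,T)}$.*

When $M=0$, the first condition in (11) implies the second.

*Proof.* The map is bounded by the first condition and (b). Let $y\in Z_s$, $\tau\in[0,1]$ and $g=y_t+\Delta^2y+\tau Ky$. Pair this equation with $A^sy$. Since

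$$
\langle\Delta^2y,A^sy\rangle=\|\Delta y\|_{X_s}^2\ge\tfrac12\|y\|^2_{X_{s+2}}-\|y\|^2_{X_s},
$$

the second condition and Young's inequality give

$$
\frac d{dt}\|y\|_{X_s}^2+\frac12\|y\|_{X_{s+2}}^2\le(2+4m^2)\|y\|_{X_s}^2+4\|g\|_{X_{s-2}}^2.
$$

Gronwall's lemma bounds $y$ in $C^0(X_s)\cap L^2(X_{s+2})$. The equation and the first condition then bound $y_t$ in $L^2(X_{s-2})$. Thus $\|y\|_{Z_s}\le C\|(g,y(0))\|_{Y_s}$ uniformly in $\tau$, and (b) and (d) finish the proof. □

**Lemma 2.2.** *The maps $\mu$, $\mathbf u$ and $G$ are $C^1$ from $Z_1\times\mathcal U$ into $L^2(X_1)$, $L^2(\mathbf V)$ and $Y_1$, respectively, with derivatives bounded on bounded sets. One has*

$$
DG(\varphi,\mathbf v)(\omega,\mathbf h)=\big(\omega_t+\Delta^2\omega+K\omega+\nabla\cdot(\varphi B\mathbf h),\ \omega(0)\big),\tag{12}
$$

*where the operator*

$$
K(t)\psi=-\Delta(f'(\varphi)\psi)+\nabla\cdot\big(\psi\mathbf u+\varphi BQ(\varphi,\psi)\big)\tag{13}
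$$

*satisfies*

$$
\|K(t)\psi\|_{X_{-1}}\le c\,m(t)\|\psi\|_{X_1},\qquad m:=1+\|\varphi\|_{X_1}\|\varphi\|_{X_3}+\|\mathbf v\|\in L^2(0,T).\tag{14}
$$

*In particular, $D_\varphi G(\varphi,\mathbf v):Z_1\to Y_1$ is always an isomorphism.*

*Proof.* From $\nabla f'(\varphi)=f''(\varphi)\nabla\varphi$, (3), (a) and (8), we obtain

$$
\|f'(\varphi)\|_{W^{1,6}}\le c(1+\|\varphi\|_{X_2}^2)\le c\,m,\qquad\|\mathbf u\|_{\mathbf V}\le c\,m.\tag{15}
$$

Convergence in $X_2$ implies uniform convergence and $L^6$ convergence of gradients, so $\varphi\mapsto f'(\varphi)$ is continuous from $X_2$ to $W^{1,6}$. By (15) and dominated convergence along subsequences, it is continuous from $L^4(X_2)$ to $L^2(W^{1,6})$. By (4), $Z_1$ embeds in $L^4(X_2)$, and multiplication is continuous from $C^0(X_1)\times L^2(W^{1,6})$ to $L^2(X_1)$. Hence the identity

$$
f(\varphi+\omega)-f(\varphi)=\omega\int_0^1f'(\varphi+\tau\omega)\,d\tau
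$$

shows that $\varphi\mapsto f(\varphi)$ is a $C^1$ map from $Z_1$ to $L^2(X_1)$, with derivative $\omega\mapsto f'(\varphi)\omega$.

All other terms in (9) and (10) come from bounded linear, bilinear or trilinear maps, by (4), (8) and $Z_1\subset C^0(X_1)\cap L^2(X_3)$. The product rule gives (12) and (13). Estimate (14) follows from (4), (15) and the first bound in (8). The last assertion is Lemma 2.1 with $s=1$ and $M=0$. □

**Theorem 2.1.** *Under (H3), system (1) has exactly one weak solution for each $(\varphi_0,\mathbf v)\in X_1\times\mathcal U$. The solution map $X_1\times\mathcal U\to\Lambda$ is $C^1$, and it is Lipschitz continuous on bounded sets.*

*Proof.* Below, $C$ may also depend on $T$ and on a bound for the norms of the data.

*Step 1: an a priori bound.* Let $E(\varphi)=\int_\Omega(\frac12|\nabla\varphi|^2+F(\varphi))\,dx$. With $\mu$ as in (9), the identity

$$
E(\varphi(t))-E(\varphi(0))=\int_0^t\langle\varphi_t,\mu\rangle\,dt'
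$$

holds for $\varphi\in C^1([0,T];X_3)$. Both sides are continuous on $Z_1$, by the growth of $F$ and Lemma 2.2, so it holds on $Z_1$. For a weak solution, (6) gives

$$
\langle\varphi_t,\mu\rangle+\|\nabla\mu\|^2=-(\mu\nabla\varphi,\mathbf u)=(\mathbf v,\mathbf u)-\|\mathbf u\|_{\mathbf V}^2\le\|\mathbf v\|^2.
$$

The mean of $\varphi$ is conserved and $F\ge-c$. Poincaré's inequality therefore yields $\|\varphi\|_{C^0(X_1)}+\|\nabla\mu\|_{L^2(\Omega_T)}\le C$. Next, by (3) and (4),

$$
\|\nabla\Delta\varphi\|\le\|\nabla\mu\|+\|f'(\varphi)\|_{L^3}\|\nabla\varphi\|_{L^6}\le\|\nabla\mu\|+C\|\varphi\|_{X_3}^{1/2}.
$$

Since $\|\varphi\|_{X_3}\le c(\|\nabla\Delta\varphi\|+\|\varphi\|)$, this bounds $\varphi$ in $L^2(X_3)$. Now (15) bounds $\mathbf u$ in $L^2(\mathbf V)$, and (6) bounds $\varphi_t$ in $L^2(X_{-1})$. Thus $\|\varphi\|_{Z_1}\le C$.

*Step 2: differences.* Let $\varphi_1,\varphi_2$ be solutions with controls $\mathbf v_1,\mathbf v_2$, and put $y=\varphi_1-\varphi_2$. Integrating (12) along the segment from $(\varphi_2,\mathbf v_2)$ to $(\varphi_1,\mathbf v_1)$ gives

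$$
y_t+\Delta^2y+\widetilde Ky=-\tfrac12\nabla\cdot\big((\varphi_1+\varphi_2)B(\mathbf v_1-\mathbf v_2)\big),
$$

where $\widetilde K$ is the average of (13) over the segment. It satisfies (14) with the average of $m$, whose $L^2$ norm is at most $C$ by Step 1. Lemma 2.1 yields

$$
\|\varphi_1-\varphi_2\|_{Z_1}\le C\big(\|\varphi_1(0)-\varphi_2(0)\|_{X_1}+\|\mathbf v_1-\mathbf v_2\|_{\mathcal U}\big).\tag{16}
$$

In particular, solutions are unique.

*Step 3: existence and differentiability.* Let $\mathcal D\subset X_1\times\mathcal U$ be the set of data for which (10) has a solution in $Z_1$. It contains $(0,0)$, because $G(0,0)=0$. It is closed: by (16), convergent data have solutions that form a Cauchy sequence in $Z_1$, and $G$ is continuous. By Lemma 2.2 and the implicit function theorem, $\mathcal D$ is also open, and $\varphi$ is a $C^1$ function of the data. Hence $\mathcal D=X_1\times\mathcal U$. The assertions for $\mathbf u$ and $\mu$ follow from Lemma 2.2. □

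## §3 The optimal control problem

Fix $\varphi_0\in H^1(\Omega)$, and let $S:\mathcal U\to\Lambda$, $S(\mathbf v)=(\varphi,\mathbf u,\mu)$, be the control-to-state operator. For completeness we first record the usual existence argument. It is not used afterwards.

**Theorem 3.1.** *Under (H1)-(H3), problem (**CP**) has a minimizer.*

*Proof.* By Theorem 2.1, there is a minimizing sequence with $\mathbf v_n\rightharpoonup\mathbf v\in U_{ad}$ and $S(\mathbf v_n)\rightharpoonup(\varphi,\mathbf u,\mu)$ in $\Lambda$. The embedding $Z_1\subset L^2(X_1)$ is compact by the Aubin-Lions lemma, so we may assume that $\varphi_n\to\varphi$ in $L^2(X_1)$ and almost everywhere. Then $\varphi_n\mathbf u_n\rightharpoonup\varphi\mathbf u$ and $\mu_n\nabla\varphi_n\rightharpoonup\mu\nabla\varphi$ in $L^1(\Omega_T)$. The sequence $f(\varphi_n)$ is bounded in $L^2(\Omega_T)$, and hence converges weakly to $f(\varphi)$. Passing to the limit in (6) against smooth test functions shows that $(\varphi,\mathbf u,\mu)=S(\mathbf v)$. Finally, $J$ is convex and continuous on $\Lambda\times\mathcal U$, so it is weakly lower semicontinuous. □

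From now on, let $\bar{\mathbf v}\in\mathcal U$ and $S(\bar{\mathbf v})=(\bar\varphi,\bar{\mathbf u},\bar\mu)$. The operator $K$ and the function $m$ are those of (13) and (14) at $(\bar\varphi,\bar{\mathbf v})$.

**Theorem 3.2.** *Under (H3), the operator $S$ is continuously Fréchet differentiable. For $\mathbf h\in\mathcal U$, the triple $(\omega,\zeta,\theta)=DS(\bar{\mathbf v})\mathbf h$ is the only solution in $\Lambda$ of the linearized system*

$$
\begin{cases}
\omega_t+\nabla\cdot(\omega\bar{\mathbf u}+\bar\varphi\zeta)=\Delta\theta,\qquad\theta=-\Delta\omega+f'(\bar\varphi)\omega,\\
\zeta=B(-\bar\varphi\nabla\theta-\omega\nabla\bar\mu+\mathbf h),\qquad\omega(0)=0.
\end{cases}\tag{17}
$$

*Proof.* Differentiability is part of Theorem 2.1. Adding $\nabla(\bar\varphi\theta+\omega\bar\mu)$ to the argument of $B$ and using (7), we rewrite (17) as the formula for $\theta$ together with

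$$
\zeta=BQ(\bar\varphi,\omega)+B\mathbf h,\qquad\omega_t+\Delta^2\omega+K\omega=-\nabla\cdot(\bar\varphi B\mathbf h),\qquad\omega(0)=0.\tag{18}
$$

These are the equations obtained by differentiating (9) and (10). Their solution is unique by Lemma 2.2. □

Put

$$
g_0=\lambda_0(\bar\varphi-\varphi_{\Omega_T}),\qquad g_1=\lambda_1(\bar\varphi(T)-\varphi_\Omega),\qquad\mathbf g_2=\lambda_2(\bar{\mathbf u}-\mathbf u_{\Omega_T}).
$$

The adjoint system is

$$
\begin{cases}
-\rho_t-\nabla\cdot(\rho\bar{\mathbf u})+\nabla\cdot(\bar\mu\vartheta)-\Delta\xi+f'(\bar\varphi)\xi=g_0&\text{in }\Omega_T,\\
\xi=-\Delta\rho-\nabla\cdot(\bar\varphi\vartheta)&\text{in }\Omega_T,\\
-\Delta\vartheta+\vartheta=-\nabla q+\bar\varphi\nabla\rho+\mathbf g_2,\qquad\nabla\cdot\vartheta=0&\text{in }\Omega_T,\\
\vartheta=0,\qquad\partial_{\mathbf n}\rho=\partial_{\mathbf n}\xi=0&\text{on }\partial\Omega\times(0,T),\\
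\rho(T)=g_1&\text{in }\Omega.
\end{cases}\tag{19}
$$

A weak solution is a triple $(\rho,\vartheta,\xi)\in Z_0\times L^2(\mathbf V)\times L^2(\Omega_T)$ with $\rho(T)=g_1$ such that, for almost every $t$ and all $\psi\in X_2$,

$$
\begin{gathered}
-\langle\rho_t,\psi\rangle+(\rho\bar{\mathbf u}-\bar\mu\vartheta,\nabla\psi)+(\xi,-\Delta\psi+f'(\bar\varphi)\psi)=(g_0,\psi),\\
\xi=-\Delta\rho-\vartheta\cdot\nabla\bar\varphi,\qquad\vartheta=B(\bar\varphi\nabla\rho+\mathbf g_2).
\end{gathered}\tag{20}
$$

We can now prove the main result.

**Theorem 3.3.** *Assume (H1)-(H3). For every $\bar{\mathbf v}\in\mathcal U$, system (19) has exactly one weak solution. In particular,*

$$
\rho\in C([0,T];L^2)\cap L^2(0,T;H^2)\cap H^1(0,T;X_2^*),\qquad\vartheta\in L^2(0,T;\mathbf V),\qquad\xi\in L^2(\Omega_T).
$$

*If $\bar{\mathbf v}\in U_{ad}$ is a local or global minimizer of (**CP**), then*

$$
\int_0^T\!\!\int_\Omega(\vartheta+\lambda_3\bar{\mathbf v})\cdot(\mathbf v-\bar{\mathbf v})\,dx\,dt\ge0\qquad\text{for all }\mathbf v\in U_{ad}.\tag{21}
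$$

*Proof. Step 1: reduction to an equation for $\rho$.* Given $\rho\in Z_0$, define $\vartheta$ and $\xi$ by the second line of (20). Then $\vartheta=B(\mathbf g_2-\rho\nabla\bar\varphi)$. Since $\rho\in C^0(L^2)$ and $\nabla\bar\varphi\in L^2(L^\infty)$, fact (c) gives $\vartheta\in L^2(\mathbf V\cap H^2)\subset L^2(L^\infty)$. Since $\nabla\bar\varphi\in C^0(L^2)$, we also get $\xi\in L^2(\Omega_T)$.

Insert $\xi$ into the first line of (20). By (7) and the symmetry of $B$, the terms containing $\vartheta$ add up to

$$
-\langle Q(\bar\varphi,\psi),\vartheta\rangle=(\rho\nabla\bar\varphi-\mathbf g_2,BQ(\bar\varphi,\psi)).
$$

On the other hand, for $\psi,\rho\in X_2$, formula (13) reads

$$
\langle K\psi,\rho\rangle=-(f'(\bar\varphi)\psi,\Delta\rho)+\big(\bar{\mathbf u}\cdot\nabla\psi+BQ(\bar\varphi,\psi)\cdot\nabla\bar\varphi,\ \rho\big).\tag{22}
$$

Define $K^*(t):X_2\to X_{-2}$ by $\langle K^*\rho,\psi\rangle=\langle K\psi,\rho\rangle$. The adjoint system is then equivalent to

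$$
-\rho_t+\Delta^2\rho+K^*\rho=\ell,\qquad\rho(T)=g_1,\tag{23}
$$

where $\langle\ell,\psi\rangle=(g_0,\psi)+(\mathbf g_2,BQ(\bar\varphi,\psi))$.

*Step 2: unique solvability.* The second bound in (8) gives $\ell\in L^2(X_{-2})$. By (15) and $X_2\subset L^\infty$, the first term in (22) is bounded in absolute value by each of

$$
c\,m\|\psi\|\,\|\rho\|_{X_2}\qquad\text{and}\qquad M\|\psi\|_{X_2}\|\rho\|_{X_2},\qquad M:=c\sup_t\|f'(\bar\varphi(t))\|.
$$

Here $M<\infty$ because $\bar\varphi\in C^0(L^4)$. By (4), (8) and (15), the second term is bounded by

$$
c\big(\|\bar{\mathbf u}\|_{\mathbf V}+\|\bar\varphi\|_{X_1}\|\nabla\bar\varphi\|_{L^\infty}\big)\|\psi\|_{X_2}\|\rho\|\le c\,m\|\psi\|_{X_2}\|\rho\|.
$$

Thus $K^*$ satisfies (11) with $s=0$ and with $c\,m$ in place of $m$. After reversing time, Lemma 2.1 shows that (23) has exactly one solution $\rho\in Z_0$.

*Step 3: duality.* Let $\mathbf h\in\mathcal U$ and $(\omega,\zeta,\theta)=DS(\bar{\mathbf v})\mathbf h$. As $\omega\in Z_1\subset Z_0$, we may apply (5) to $\rho$ and $\omega$ with $s=0$. On substituting (18) and (23), the terms with $\Delta^2$ and $K$ cancel, leaving

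$$
(g_1,\omega(T))+\int_0^T\langle\ell,\omega\rangle\,dt=\int_0^T(\bar\varphi\nabla\rho,B\mathbf h)\,dt.
$$

Let $j(\mathbf v)=J(S(\mathbf v),\mathbf v)$. The chain rule, the formula for $\zeta$ in (18) and the symmetry of $B$ give

$$
\begin{aligned}
Dj(\bar{\mathbf v})\mathbf h
&=(g_1,\omega(T))+\int_0^T\big[(g_0,\omega)+(\mathbf g_2,\zeta)+\lambda_3(\bar{\mathbf v},\mathbf h)\big]dt\\
&=\int_0^T\big[(\bar\varphi\nabla\rho+\mathbf g_2,B\mathbf h)+\lambda_3(\bar{\mathbf v},\mathbf h)\big]dt
=\int_0^T(\vartheta+\lambda_3\bar{\mathbf v},\mathbf h)\,dt.
\end{aligned}
$$

At a local minimizer on the convex set $U_{ad}$, this is nonnegative for $\mathbf h=\mathbf v-\bar{\mathbf v}$, which proves (21). □

**Remark 3.1.** In comparing Theorem 3.3 with [3, Theorem 3.7], we read $(H^2(\Omega))^*$ there as $X_2^*$, in accordance with the Neumann test functions used in that paper. We have also corrected two misprints. The weight in (21) is $\lambda_3$, as in [3, (50)], and the terminal condition involves $\varphi_\Omega$.

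**Remark 3.2.** If $\lambda_3>0$, inequality (21) says that $\bar{\mathbf v}$ is the projection of $-\vartheta/\lambda_3$ onto $U_{ad}$ in $\mathcal U$. For box constraints with no divergence condition on the controls, this projection is componentwise truncation. For the same constraints and $\lambda_3=0$, the component $\bar v_i$ equals its lower bound almost everywhere on $\{\vartheta_i>0\}$ and its upper bound almost everywhere on $\{\vartheta_i<0\}$.
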